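# Robust Distinct Elements in Every Metric Space: Polylogarithmic Space for Random-Order Streams with Constant Slack

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The robust number of distinct elements $F_0(\alpha)$, defined by Chen and Zhang (SIGMOD 2016), is the least number of groups of diameter at most $\alpha$ that partition a dataset. Their guarantee for ambiguous data requires constant Euclidean dimension and small ambiguity. We show that for streams of known length $m$ in uniformly random order, a constant slack in the threshold replaces both requirements.

Let $P(\beta)$ be the largest number of items at pairwise distance more than $\beta$. For every dataset in every metric space, one pass and $O_\epsilon(\log^4 m)$ stored items and counters give, with probability $0.9$, a value between $(1-\epsilon)P(4\alpha)$ and $(1+\epsilon)F_0(\alpha)$. A simpler algorithm stores $O(\log m)$ items, evaluates at most one distance per item, and returns a value between $\Omega(P(2\alpha))$ and $O(F_0(\alpha))$. The slack 2 is optimal for this second guarantee: any smaller slack requires $\Omega(m)$ bits, even in random order.

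## 1. INTRODUCTION

In a noisy stream, one entity may appear as many slightly different items. Chen and Zhang [4] proposed to count the entities by counting groups of small diameter. Their algorithms need the dataset to consist almost entirely of well-separated groups, and they need a grid or hash function that respects those groups. This paper addresses what remains when neither is available:

> *Can the number of entities be estimated in polylogarithmic space when the metric is arbitrary and the groups may touch and overlap?*

We answer yes for random-order streams, allowing a constant slack in the distance threshold.

**Motivation.** Near-duplication is not transitive. A message that is edited repeatedly drifts away from its original, and clouds of similar images are joined by intermediate ones. Such data have no natural partition, but the number of representatives needed at a given resolution is still well defined. Greedy clustering estimates this number by storing all the representatives. We want space that does not grow with their number. The random-order model covers shuffled datasets and, by conditioning on the multiset drawn, i.i.d. samples from any source.

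**Problem Definition.** Let $S$ be a multiset of $m$ items in a metric space with distance $d$. Copies of a point count as different items. We call $x$ and $y$ *near*, written $x\sim y$, if $d(x,y)\le\alpha$. A *group* is a set of pairwise near items.

**Definition 1 (Robust $F_0$ [4] and packing number).** $F_0(\beta)$ is the least number of sets of diameter at most $\beta$ that partition $S$. A *$\beta$-packing* is a subset of $S$ whose pairwise distances exceed $\beta$. We write $P(\beta)$ for the largest size of a $\beta$-packing.

The balls of radius $\beta$ around a maximal $\beta$-packing cover $S$. Hence
$$F_0(2\beta)\le P(\beta)\le F_0(\beta).$$

**Definition 2 (Ambiguity [4]).** A dataset is *well-shaped* if none of its distances lies in $(\alpha,2\alpha]$. The *$F_0$-ambiguity* of $S$ is the least $\delta$ for which some well-shaped subset has robust $F_0$ at least $(1-\delta)F_0(\alpha)$.

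Every $2\alpha$-packing is well-shaped. Conversely, taking one item from each natural group of a well-shaped set gives a $2\alpha$-packing. Therefore
$$P(2\alpha)=(1-\delta)F_0(\alpha). \tag{1}$$

An estimate has *slack $c$* if, up to the stated approximation factors, it lies between $P(c\alpha)$ and $F_0(\alpha)$.

**Our Contributions.** All three results concern one pass over a uniformly random order, with $m$ known. The algorithms succeed with probability $0.9$ on every dataset in every metric space. A word holds one item or $O(\log m)$ bits.

1. With $O(\log m)$ words we obtain a constant-factor estimate with slack 2 (Section 2). By (1), it is a constant-factor approximation of $F_0(\alpha)$ itself whenever $\delta$ is bounded away from 1.

2. Our main result uses $2^{\mathrm{poly}(1/\epsilon)}\log^4m$ words and returns $\hat F$ with
$$(1-\epsilon)F_0(8\alpha)\le(1-\epsilon)P(4\alpha)\le\hat F\le(1+\epsilon)F_0(\alpha).$$
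This guarantee does not depend on the ambiguity or the dimension (Section 3).

3. For every $c\in[1,2)$, a constant-factor estimate with slack $c$ requires $\Omega(m)$ bits (Section 4). Thus slack is unavoidable, and the space needed for a constant factor falls from linear to polylogarithmic exactly at 2.

**Related Work.** Chen and Zhang [4] obtain a $(1+O(\delta+\epsilon))$-approximation in constant-dimensional Euclidean space. Distinct sampling is studied in [5]. For general metrics, Zhang [16] uses $\tilde O(\sqrt m/\epsilon)$ words, with an error that depends on the ambiguity. He also proves an $\Omega(\sqrt m)$-bit lower bound for general noisy data. MaxSketch [15] needs far less space, but assumes tight clusters around nearly orthogonal centers. Liu and Zhang [11] treat higher frequency moments. These works allow adversarial order, so our results do not subsume them. To our knowledge, no polylogarithmic-space estimate with constant slack was known for arbitrary datasets in general metrics, even in random order.

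The closest techniques come from estimating matching size. Kapralov, Khanna and Sudan [9] introduced recursive tests on random-order streams. Kapralov, Mitrović, Norouzi-Fard and Tardos [10] stop such tests early and obtain a constant factor from i.i.d. edges. Farhadi, Hajiaghayi and Monemizadeh [6] recently obtained a constant factor in random order, by comparing sampling with and without replacement. We borrow the idea of a recursive test that stops when it becomes expensive. In the matching problem every item belongs to two named groups, its endpoints. Our groups are hidden, and a neighborhood may meet any number of them. We therefore use a different test and analyze it directly on permutations.

Discarding a stored item when a duplicate arrives is an idea of Chakraborty, Vinodchandran and Meel [3]. Section 3 also uses local simulation of the greedy independent set [14], neighborhood exploration in random-order streams [13], and geometric subsampling [7].

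**Preliminaries.** The stream is $x_1,\dots,x_m$. Probabilities are over its order and the algorithm's coins. The algorithms use the metric only to test $x\sim y$ for items they hold. Logarithms are base 2. Appendix C states the outside results that we use.

| Symbol | Meaning |
|---|---|
| $n$ | $F_0(\alpha)$ |
| $\mathcal G$ | a fixed partition of $S$ into $n$ groups, used only in the analysis |
| $T$ | cap on the length of a trial, $T\ge2$ |
| $\ell(x)$ | length of the capped trial of $x$ on the items that follow $x$ |
| $\chi(\cdot)$, $(a)_+$ | indicator of an event, $\max(a,0)$ |

Table 1: Notation

## 2. CONSTANT-FACTOR ESTIMATION WITH SLACK 2

### 2.1 The Algorithm

**The Idea.** We want weights on the items such that every group has total weight $O(1)$ and every neighborhood $\{y:y\sim z\}$ has total weight $\Omega(1)$. The sum of all weights is then $O(n)$ and $\Omega(P(2\alpha))$.

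On well-shaped data, an item's weight can be the fraction of the stream that passes before a near-duplicate arrives. This fails in general. An item next to a dense cloud gets a tiny weight, and the entire cloud gets a tiny weight if it touches a much denser one. We therefore let a neighbor count against $x$ only for as long as that neighbor itself survives.

**Trials.** A *trial* of $x$ reads items one at a time. It has an integer credit, initially 0, and at most one *subtrial*, initially none.

```
Algorithm 1  The trial of x reads an item y
1: if there is no subtrial and y is not near x then
2:     credit := credit + 1                        (idle step)
3: else
4:     credit := credit - 1                        (busy step)
5:     if there is no subtrial then start a trial of y as the subtrial
6:     else let the subtrial read y, and discard it if it ends
7: if credit = -1 then the trial of x ends
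```

The *length* of a trial is one plus the number of items it has read. A *capped* trial is also stopped when its length reaches $T$. Two facts follow from the definition.

- **(T1)** A trial that ends after $\sigma$ idle steps has made $\sigma+1$ busy steps and has length $2(\sigma+1)$. Each subtrial accounts for as many busy steps as the length it has reached.
- **(T2)** A running trial has made no more busy steps than idle steps. If its length is $a$, its subtrial has length at most $(a-1)/2$.

**The Full Algorithm.** We run capped trials one after another on the first half of the stream and count them. We assume $m\ge28$, since the output 1 suffices otherwise.

```
Algorithm 2  Estimate with slack 2
1: T := floor(m/14);  J := 0
2: while the next unread position is at most m/2 do
3:     read the next item x, and run its capped trial until it stops
4:     J := J + 1
5: output m/J
```

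### 2.2 The Analysis

The first lemma bounds the weight of a group. It holds for every dataset, so it also applies to the unread items after any history of the stream.

**Lemma 1.** *Let $y_1,\dots,y_N$ be a uniformly random order of any $N\ge7T$ items, and let $G$ be a group. Then $\mathbf E[\ell(y_1)\chi(y_1\in G)]\le13$.*

The proof is in Appendix A. We turn to neighborhoods. Fix a point $z$ and a sequence $y_1,\dots,y_N$. An index $t\le N-2T$ is *fatal* if the capped trial of $z$ on $y_t,y_{t+1},\dots$ has length less than $T$.

**Lemma 2.** *For every sequence and every nonempty set $D$ of fatal indices,*
$$\sum_{j<\max D+T}\ell(y_j)\chi(y_j\sim z)\ge|D|/2.$$

*Proof.* Run the trial of $z$ from the least index of $D$. By (T1), it reads $2b-1$ items and makes $b$ busy steps, for some $b$. Each of its subtrials belongs to an item $y_j\sim z$ and accounts for at most $\ell(y_j)$ busy steps. So the items read contribute at least $b$ to the sum. Remove their indices from $D$ and repeat. The intervals read are disjoint and cover $D$. □

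**Lemma 3.** *In the setting of Lemma 1, each of the $N$ items $z$ satisfies $\mathbf E[\ell(y_1)\chi(y_1\sim z)]\ge T/(2N)$.*

*Proof.* Let $p=\Pr[\ell(y_1)<T\mid y_1=z]$. If $p\le1/2$, the event $y_1=z$ already contributes $T/(2N)$.

Suppose $p>1/2$, and let $t\le N-2T$. The $T-1$ items starting at $t$ avoid $z$ with probability at least $6/7$. Given this, they form a uniform tuple of the other items. So $t$ is fatal with probability at least $3/7$, and Lemma 2 gives
$$\sum_{j\le N-T}\mathbf E[\ell(y_j)\chi(y_j\sim z)]\ge\tfrac3{14}(N-2T)\ge T.$$
All terms on the left are equal, which proves the claim. □

**Correctness.** Whenever Algorithm 2 starts a trial, at least $m/2\ge7T$ items are unread, and their order is uniform given the past. Summing Lemma 1 over $\mathcal G$ shows that the trial has conditional expected length at most $13n$.

Let $k=\lfloor m/(800n)\rfloor$. If $J\le k$, the first $\min(J,k)$ trials have total length at least $\lfloor m/2\rfloor\ge m/3$. By Markov's inequality,
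$$\Pr[m/J>800n]\le\Pr[J\le k]\le\frac{13nk}{m/3}<0.05.$$

For the other direction, fix a $2\alpha$-packing $Z$ of size $P=P(2\alpha)$. The output is at least 1, so we may assume $P\ge160$. Call a trial *early* if at least $P/4$ items of $Z$ are unread just before it starts.

No item is near two members of $Z$. By Lemma 3, an early trial therefore has conditional expected length at least $(P/4)\,T/(2m)\ge P/224$. The lengths sum to at most $m$, so the expected number of early trials is at most $224m/P$. This number exceeds $9000m/P$ with probability less than $0.025$.

The number of items of $Z$ in the last $\lceil m/2\rceil$ positions has mean at least $P/2$ and variance at most $P/4$. By Chebyshev's inequality, it is at least $P/4$ except with probability $4/P\le0.025$. In that case every trial is early. Hence $\Pr[m/J<P/9000]<0.05$.

**Space and Time Complexities.** By (T2), at most $\log(T+1)$ trials are nested at any time. Each stores one item and one counter. Only the innermost one evaluates a distance.

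**Theorem 1.** *Let $S$ be any dataset of known size $m$ in any metric space, arriving in uniformly random order. With probability at least $0.9$, Algorithm 2 outputs a value in*
$$\big[\,P(2\alpha)/9000,\ \ 800\,F_0(\alpha)\,\big].$$
*It uses one pass, $O(\log m)$ words, and at most one distance evaluation per item.*

**Remark.** Let the items be the edges of a graph, with two edges near when they share an endpoint. Take $Z$ to be a maximum matching. Then $n\le2|Z|$, and every item is near at most two members of $Z$. The argument above loses only a factor of 2, so for known $m$ it recovers the constant-factor estimate of [6].

## 3. $(1+\epsilon)$-ESTIMATION WITH SLACK 4

Let $\zeta\le1/20$ be a sufficiently small number of order $\epsilon$, with $1/\zeta$ an integer. Set
$$T=\lfloor\zeta^9m\rfloor,\qquad\rho=\zeta^6,\qquad g=\lceil\zeta^{35}m\rceil,\qquad L=\zeta^{-45}.$$
If $m<\zeta^{-35}$, we store the stream and output the size of a maximal $\alpha$-packing, which lies between $P(2\alpha)$ and $n$. So assume $m\ge\zeta^{-35}$. Then $T\ge\zeta^9m/2$ and $g\le2\zeta^{35}m$. An item is *eligible* if its position is at most $(1-\zeta)m$.

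### 3.1 The Algorithm

**The Idea.** We use trials to select a subset of the stream. Each group contains $O_\epsilon(1)$ selected items in expectation, and each item is likely to be near a selected one. We then run a greedy rule backwards in time: a selected item becomes a *leader* unless a later leader is near it. Ideally each group would have at most one leader, and most items would be within $2\alpha$ of one.

The greedy rule has unbounded branching and depth, so we truncate both. Two difficulties result.

1. An item may have too many neighbors to follow. We then give up on it, and add a small multiple of those neighbors' lifetimes to the estimate to cover the loss.
2. To bound the depth, an item ignores whatever arrives shortly after it. But a quiet stretch of the stream may let several items of one group survive together, and they would ignore one another. To prevent this, we sample ordinary survivors at a low rate, and select an item with certainty only if it survives twice.

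**Selection.** Each eligible item $x$ receives an independent coin $u_x$, uniform in $\{1,\dots,T/\rho\}$. It runs a *first* capped trial, of length $\ell(x)$. If $\ell(x)=T$, it runs a *second* capped trial on the next $T-1$ items. We call $x$

- *sampled* if $u_x\le\ell(x)$, and
- *firm* if both trials have length $T$.

The item is *selected* if it is sampled or firm. Otherwise it is *rejected* when its last trial stops.

**Records and Leaders.** A *record* of an eligible item $x$ is created when $x$ arrives and is deleted if $x$ is rejected. It holds $x$, its position and coin, the state of its trials, a counter, and an initially empty list of records.

```
Algorithm 3  The record of x processes a later item y, at position t
1: blind := (t <= position(x) + g) or (the list holds L records)
2: if blind then counter := counter + 1
3: let each record in the list process y, and delete those now rejected
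4: if not blind and y is eligible and y is near x then
5:     append a new record of y to the list
6: if a trial of x is running, let it read y
```

At the end of the stream, $x$ is *overloaded* if its counter exceeds $2g$. It is a *leader* if it is selected, is not overloaded, and has no leader in its list.

All records of $x$ use the same coin. They depend only on the items and coins from the position of $x$ onward, so they are identical. Thus these notions are defined for every eligible item, whether or not we store its record.

Let $\lambda(x)$ be the number of items that the record of $x$ processes. Define
$$\mathrm{val}(x)=\chi(x\text{ is a leader})+\frac{\lambda(x)}{Lg},\qquad X=\sum_{x\text{ eligible}}\mathrm{val}(x).$$
Since $Lg\ge\zeta^{-10}m$, every value is at most 2.

**The Full Algorithm.** We estimate $X$ by subsampling. Put
$$k=\lceil3\log m\rceil,\quad K=26k+2600\zeta^{-9}+1,\quad A=100(\lceil\log m\rceil+1),\quad s=12AK/\zeta^2.$$
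Let $b_0=0$, and let $b_j=A2^j/\zeta$ for $j\ge1$.

```
Algorithm 4  Estimate with slack 4
1: for j = 0, ..., ceil(log m), in parallel and with shared coins u_x, do
2:     track each eligible item independently with probability 2^(-j)
3:     keep the record of each tracked item until it is rejected
4:     abandon level j if more than s tracked items have records at once
5:     X_j := 2^j * (sum of the values of all tracked items)
6: output X_j + b_j for the least level j that was not abandoned
```

The value of a rejected item is added to a running sum when its record is deleted. Lists inside records are filled regardless of which items are tracked. If every level is abandoned, the algorithm fails.

### 3.2 The Analysis

Let $\mathcal H_t$ consist of the items and coins at positions before $t$. At an eligible position, at least $\zeta m\ge7T$ items remain. Lemma 1 gives, for every group $G$,
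$$\mathbf E[\ell(x_t)\chi(x_t\in G)\mid\mathcal H_t]\le13. \tag{2}$$

Call an eligible item $x$ *long-lived* if it is sampled or $\ell(x)=T$. Every selected item is long-lived. Given the order, $x$ is long-lived with probability at most $\ell(x)/T$. Therefore
$$\Pr[x_t\in G\text{ and }x_t\text{ is long-lived}\mid\mathcal H_t]\le13/T. \tag{3}$$
In particular, $G$ contains at most $13m/T\le26\zeta^{-9}$ long-lived items in expectation.

**Correctness.** We first show that $X$ is large enough.

**Lemma 4.** *For each $z\in S$, the probability that no selected item is near $z$ is at most $5\zeta$.*

*Proof.* Fix the order $y_1,\dots,y_{m-1}$ of the other items, and insert $z$ at a uniform position $t$. Let $D$ be the set of indices up to $(1-2\zeta)m$ that are fatal for $z$ in the sequence $y$.

Suppose $|D|\le\zeta m$. The item $z$ is firm whenever $t+T-1\le(1-2\zeta)m$ and neither $t$ nor $t+T-1$ lies in $D$. This fails with probability at most $4\zeta+T/m\le5\zeta$.

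Suppose $|D|>\zeta m$. Wherever $z$ is inserted, it disturbs at most $T$ of the trials that define $D$. So the actual stream has at least $\zeta m/2$ fatal indices up to $(1-2\zeta)m+1$. By Lemma 2, the lengths $\ell$ of the eligible items near $z$ sum to at least $\zeta m/4$. Their coins are independent, so the probability that none is sampled is at most
$$\exp\!\big(-\rho\zeta m/(4T)\big)\le\exp\!\big(-1/(4\zeta^2)\big)\le5\zeta.\qquad\square$$

**Lemma 5.** $\mathbf E(P(4\alpha)-X)_+\le5\zeta P(4\alpha)$.

*Proof.* Fix a maximum $4\alpha$-packing $Z$. Suppose that $z\in Z$ is near a selected item $x$.

If $x$ is not overloaded, then $x$ or an item in its list is a leader. If $x$ is overloaded, its list held $L$ records at the start of more than $g$ steps, so $\sum_{y\sim x}\lambda(y)\ge Lg$. In both cases the items within $2\alpha$ of $z$ have total value at least 1.

These balls are disjoint for different $z\in Z$. Thus $X$ is at least the number of members of $Z$ that are near a selected item. Lemma 4 completes the proof. □

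For the upper bound we need to control how many trials overlap. Let $a_t(G)$ be the number of eligible items of $G$ whose first trial reads $x_t$. This number is determined by $x_1,\dots,x_{t-1}$.

**Lemma 6.** *For every group $G$ and integer $i\ge0$, we have $\mathbf E\sum_{t\le m}\binom{a_t(G)}{i}\le13^im$.*

*Proof.* The case $i=0$ is trivial. Consider $i+1$ items of $G$ whose first trials all read $x_t$, and let $x_r$ be the latest of them. The trials of the other $i$ items also read $x_r$. For a given set of $i+1$ items there are at most $\ell(x_r)$ choices of $t$. Hence
$$\sum_t\binom{a_t(G)}{i+1}\le\sum_{r\text{ eligible}}\binom{a_r(G)}{i}\,\ell(x_r)\chi(x_r\in G).$$
Condition each term on $\mathcal H_r$, apply (2), and use induction. □

**Lemma 7.** *The number $\Lambda_G$ of leaders in a group $G$ satisfies $\mathbf E(\Lambda_G-1)_+=O(\zeta)$.*

The proof is in Appendix B. We always have $\lambda(x)\le m$, and $\lambda(x)<\ell(x)$ unless $x$ is long-lived. By (2) and (3),
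$$\mathbf E\sum_{x\in G\text{ eligible}}\frac{\lambda(x)}{Lg}\le\frac{13m+26\zeta^{-9}m}{\zeta^{-10}m}\le39\zeta.$$
Adding Lemma 7 and summing over $\mathcal G$ gives $\mathbf E(X-n)_+=O(\zeta)n$. Apply Markov's inequality to this bound and to Lemma 5. With probability at least $0.98$,
$$(1-O(\zeta))P(4\alpha)\le X\le(1+O(\zeta))n. \tag{4}$$

It remains to show that the output is close to $X$. By Lemma 6,
$$\Pr\Big[\max_ta_t(G)\ge26k\Big]\le\frac{13^km}{\binom{26k}{k}}\le m2^{-k}\le m^{-2}.$$
By Markov's inequality, there are at most $2600\zeta^{-9}n$ long-lived items with probability $0.99$. An item whose record exists has just arrived, is in its first trial, or is long-lived. So with probability at least $0.99-1/m$, there are never more than $Kn$ such items.

Fix an order and coins for which this event and (4) both hold. For the analysis, define $X_j$ as if no level were abandoned. Then $\mathbf EX_j=X$ and $\mathbf{Var}X_j\le2^{j+1}X$. By Chebyshev's inequality, with probability $0.99$ every level satisfies $|X_j-X|\le\sqrt{A2^{j+1}X}$. The AM–GM inequality and $X_0=X$ then give
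$$|X_j-X|\le\zeta X+b_j\qquad\text{for all }j. \tag{5}$$

Let $j^*$ be the largest level with $b_{j^*}\le\zeta n$. It is not the last level, and $b_{j^*+1}>\zeta n$ implies $2^{-j^*}n<2A/\zeta^2$. At any step, the number of tracked items with records at level $j^*$ is binomial with mean at most $2AK/\zeta^2=s/6$. By Lemma 10, this level is abandoned with probability at most $m2^{-s}\le1/m$.

If it is not abandoned, the output level is at most $j^*$. By (5), the output then lies in $[(1-\zeta)X,\ (1+\zeta)X+2\zeta n]$. Combine this with (4) and take $\zeta/\epsilon$ small enough. The total failure probability is at most $0.04+2/m<0.1$.

**Space and Time Complexities.** A list holds at most $L$ records. Positions increase by more than $g$ at each level of nesting, so the depth is at most $\zeta^{-35}$. By (T2), a record and all its descendants occupy $2^{\mathrm{poly}(1/\epsilon)}\log m$ words. Each of the $O(\log m)$ levels keeps $O(s)=O(\zeta^{-11}\log^2m)$ such records. An update visits each stored record once.

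**Theorem 2.** *Let $\epsilon\in(0,1/3]$. Let $S$ be any dataset of known size $m$ in any metric space, arriving in uniformly random order. With probability at least $0.9$, Algorithm 4 outputs $\hat F$ with*
$$(1-\epsilon)P(4\alpha)\le\hat F\le(1+\epsilon)F_0(\alpha).$$
*It uses one pass. Its space in words and its time per item are at most $2^{\mathrm{poly}(1/\epsilon)}\log^4m$, counting a distance evaluation as one step.*

We note two consequences.

First, take $\alpha=2r$ and compare $\hat F$ with $(1+\epsilon)\kappa$. In random order, this distinguishes datasets covered by $\kappa$ balls of radius $r$ from datasets that cannot be covered by $(1+3\epsilon)\kappa$ balls of radius $8r$. The space does not depend on the number of centers $\kappa$.

Second, an algorithm with random access can shuffle the input itself. It then obtains the guarantee of Theorem 2 with $O_\epsilon(m\log^4m)$ distance queries and no assumption on the order. For comparison, the maximal independent set estimator of Mahabadi and Tarnawski [12] gives the smaller slack 2, using about $m^{4/3}$ queries.

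## 4. SLACK BELOW 2 IS HARD

We embed set disjointness in a random-order stream, a method familiar from lower bounds for frequency moments [1].

**Theorem 3.** *Let $1\le c<2$, $C\ge1$ and $k=\lfloor C^2\rfloor+1$, and let $m$ be a sufficiently large multiple of $100k^2$. There is a metric space with $2m^2$ points in which the following holds for $\alpha=1$. Any one-pass algorithm that outputs a value in $[P(c\alpha)/C,\ C\,F_0(\alpha)]$ with probability $0.9$, on every dataset of size $m$ in uniformly random order, uses $\Omega(m/C^8)$ bits.*

*Proof.* A point consists of a *label* in $\{1,\dots,2m\}$ and a *tag* in $\{1,\dots,m\}$. Distinct points are at distance 2 if their labels agree, and at distance 1 otherwise. This is a metric. If all labels in a dataset differ, then $F_0(1)=1$. If $k$ distinct points share a label, then $P(c)\ge k$. Since $k/C>C$, the algorithm separates these cases.

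Consider the disjointness problem of Lemma 9 with $b=m/(100k^2)$. Cut the stream into $100k^2$ blocks of length $b$. Using public coins, choose $k$ distinct blocks and assign them to the players from left to right. In each chosen block, match the positions with $\{1,\dots,b\}$ by an independent random bijection.

Initially every position has its own private symbol. For each element $i$ of her set, a player replaces the symbol at the matching position of her block by a shared symbol $i$. A public random injection turns symbols into labels, and a public random permutation supplies the tags.

If the sets are disjoint, the stream is uniform among sequences with distinct labels and distinct tags. Otherwise it is uniform among sequences with distinct tags in which one label occurs $k$ times and the others once, conditioned on the $k$ occurrences lying in different blocks. That condition has probability at least $1-\binom k2/(100k^2)>0.99$.

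Without the conditioning, both distributions are invariant under permuting positions, so they are mixtures of random-order streams. The algorithm therefore errs with probability at most $0.1/0.99<0.11$. The players simulate it by passing its memory $k-1$ times. By Lemma 9, the memory has $\Omega(b/k^2)=\Omega(m/k^4)$ bits. □

## 5. CONCLUSION

In random-order streams of known length, robust distinct elements can be estimated with constant slack in polylogarithmic space, for every dataset and every metric. For constant-factor estimates the optimal slack is exactly 2. For $(1+\epsilon)$-estimates we have shown only that it lies between 2 and 4. By (1), slack 2 would give error $\delta+\epsilon$ under the original definition of ambiguity in every metric space.

Algorithm 4 is a theoretical result with very large constants, and we do not know whether its dependence on $1/\epsilon$ can be made polynomial. We make no claim about the accuracy of either algorithm under adversarial order.

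## APPENDIX

## A. PROOF OF LEMMA 1

A *segment* is either a single item outside $G$, or an item of $G$ followed by exactly the items that its capped trial reads. Its *weight* $V$ is 0 in the first case. In the second case it is one plus the number of idle steps. We have $V\le T$. By (T1) and (T2), the length of a segment is at most $\max(1,2V)$.

No segment is a proper prefix of another. Hence $y_1,\dots,y_N$ splits uniquely into $J\ge2$ segments, followed by an unfinished remainder of fewer than $T$ items. Let their weights be $V_1,\dots,V_J$. Since $\ell(y_1)\chi(y_1\in G)\le2V_1$, it suffices to show $\mathbf EV_1\le6.5$. We do this by bounding $\mathbf E[V_1V_2]$ from both sides.

**Upper Bound.** For $i\ge1$, an *$i$-stem* is a sequence of at most $T$ items that starts with an item of $G$ and finishes at the $i$-th idle step of that item's trial. A 0-stem is a single item of $G$. A segment begins with an $i$-stem exactly when its weight exceeds $i$, and that stem is unique.

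Let $q(i,j)$ be the probability that the sequence begins with an $i$-stem followed immediately by a $j$-stem. Exchanging the two stems is a bijection between the corresponding sets of orders. So $q(i,j)=q(j,i)$.

For any stopping time $\tau\le N-T$, the $T$ items after $\tau$ have the same distribution as the last $T$ items, conditionally on the first $\tau$ items. Apply this at the end of the initial $i$-stem, and again at the end of the first segment. Given the stem, the two resulting $T$-tuples have the same distribution. Therefore
$$\Pr[V_1>i,\ V_2>j]=q(i,j).$$

For $i<V_1$, let $W_i$ be the weight of the segment that would begin immediately after the initial $i$-stem. Then
$$\mathbf E[V_1V_2]=\sum_{i,j\ge0}q(i,j)\le2\sum_{i\ge0}\sum_{j\le i}q(i,j)=2\,\mathbf E\sum_{i<V_1}\min(W_i,\,i+1).$$

Suppose $i\le V_1-2$ and $W_i>0$. The item after the $i$-stem lies in $G$, so it is near $y_1$ and starts a subtrial. That subtrial ends before idle step $i+1$. By (T1), it accounts for $2W_i$ busy steps. The trial of $y_1$ makes at most $V_1$ busy steps in all, so these terms sum to at most $V_1/2$. The term $i=V_1-1$ is at most $V_1$. Thus
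$$\mathbf E[V_1V_2]\le3\,\mathbf EV_1. \tag{6}$$

**Lower Bound.** Permuting the $J$ segments gives an order that splits into the same segments and the same remainder. So, given the set of segments and the remainder, the segments appear in uniformly random order. Write $B=\sum_iV_i$ and $Y=B/J$. Then
$$\mathbf EV_1=\mathbf EY,\qquad\mathbf E[V_1V_2]=\mathbf E\,\frac{B^2-\sum_iV_i^2}{J(J-1)}.$$

The segments have total length more than $6T$ and at most $J+2B$. If $Y\ge1$, it follows that $B>2T$, and so $\sum_iV_i^2\le TB\le B^2/2$. Hence
$$\mathbf E[V_1V_2]\ge\tfrac12\,\mathbf E[Y^2\chi(Y\ge1)]\ge\tfrac12\big((\mathbf EV_1)^2-1\big).$$

Together with (6), this gives $(\mathbf EV_1)^2\le1+6\,\mathbf EV_1$. Therefore $\mathbf EV_1\le3+\sqrt{10}<6.5$. □

## B. PROOF OF LEMMA 7

For an eligible item $x=x_t$, define $p(x)=\Pr[\ell(x)=T\mid\mathcal H_t,x_t]$. Put $\xi=4\zeta^{16}$, and call $x$ *heavy* if $p(x)\ge\xi$. By (3),
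$$\mathbf E\sum_{x\in G\text{ eligible}}p(x)\le26\zeta^{-9}. \tag{7}$$

We first bound the probability of surviving twice. After $x$, some $N\ge\zeta m$ items remain. The next two windows of $r=T-1$ items form a uniform pair of disjoint $r$-sets, each in an independent uniform order. Let $f(U)$ be the probability that the capped trial of $x$ has length $T$ on a random ordering of the set $U$. Since $(r/(N-r))^2\le\xi$, Lemma 8 gives
$$\Pr[x\text{ is firm}\mid\mathcal H_t,x_t]\le p(x)\big(p(x)+\xi\big). \tag{8}$$

Now let $y$ be a leader of $G$ other than the earliest, and let $x$ be the preceding leader of $G$. There are $(\Lambda_G-1)_+$ such pairs, and each pair is determined by either member.

The item $y$ arrived in a blind step of $x$. Otherwise it would have entered the list of $x$ and stayed there, and $x$ would not be a leader. Since $x$ is not overloaded, this was one of its first $2g$ blind steps. As $x$ is selected, at least one of the following three cases holds.

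*Case 1: $x$ is firm and not heavy.* By (7) and (8), the expected number of such items $x$ is at most $2\xi\cdot26\zeta^{-9}=O(\zeta^7)$.

*Case 2: $x$ is heavy, or $x$ is sampled and its first trial stopped before $y$ arrived.* Let $M_t$ count the items of $G$ that have one of these two properties before position $t$, and for which step $t$ is among the first $2g$ blind steps. Then $M_t$ is determined by $\mathcal H_t$.

The sum $\sum_tM_t$ is at most $2g$ times the number of heavy or sampled items in $G$. By (3) and (7),
$$\mathbf E\sum_tM_t\le2g\cdot26\zeta^{-9}(1/\xi+1)=O(g\zeta^{-25}).$$
The item $y$ is a selected member of $G$ at a position with $M_t\ge1$. By (3), the expected number of pairs in this case is at most
$$\frac{13}{T}\,\mathbf E\sum_tM_t=O(\zeta^{35-25-9})=O(\zeta).$$

*Case 3: $x$ is sampled and its first trial reads $y$.* Write $y=x_t$, and put $h=\zeta^{-5}$. By Lemma 6 with $i=2$, the expected number of positions with $a_t(G)>h$ is at most $338m/h^2$. This condition is determined by $\mathcal H_t$. By (3), the expected number of selected items of $G$ at such positions is at most $(338m/h^2)(13/T)=O(\zeta)$.

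Now suppose $a_t(G)\le h$. Condition on the whole order and on the coins at positions $t$ and later. This determines whether $x_t$ is a leader, and which first trials read it. The coins of the earlier items are still uniform. A sampled item has a coin of at most $T$, an event of probability $\rho$. So Case 3 has conditional probability at most $h\rho=\zeta$. Summing over $t$, these positions contribute at most $\zeta\,\mathbf E\Lambda_G$.

Adding the three cases gives
$$\mathbf E(\Lambda_G-1)_+\le O(\zeta)+\zeta\big(1+\mathbf E(\Lambda_G-1)_+\big),$$
and the lemma follows. □

## C. MATHEMATICAL TOOLS

**Lemma 8.** *Let $N>2r$, and let $(U,U')$ be a uniform pair of disjoint $r$-subsets of an $N$-set. If $f$ takes values in $[0,1]$ and $\mathbf Ef(U)=p$, then*
$$\mathbf E[f(U)f(U')]\le p^2+\Big(\frac r{N-r}\Big)^2p.$$

*Proof.* The pair is a random edge of the Kneser graph. Its eigenvalues are $(-1)^j\binom{N-r-j}{r-j}$ for $0\le j\le r$, and the eigenspace for $j=0$ consists of the constant functions [8, Section 9.4]. After division by the degree, the $j$-th eigenvalue has absolute value at most $(r/(N-r))^j$. It is negative for $j=1$. Hence
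$$\mathbf E[f(U)f(U')]\le p^2+\Big(\frac r{N-r}\Big)^2\,\mathbf{Var}f(U),$$
and $\mathbf{Var}f(U)\le p$. □

**Lemma 9 (One-way disjointness [2]).** *Suppose that $k\ge2$ players hold subsets of $\{1,\dots,b\}$. The sets are promised either to be pairwise disjoint, or to have one element common to all and be otherwise disjoint. Any randomized one-way protocol that distinguishes these cases with error at most $0.11$ communicates $\Omega(b/k)$ bits in total.*

**Lemma 10 (Chernoff bound).** *If $Y$ is a sum of independent indicators and $s\ge6\,\mathbf EY$, then $\Pr[Y\ge s]\le2^{-s}$.*
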